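# Transformers as Patchwork Learners: When the Task Dimension Drops Out of the Minimax Rate for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Lai, Cloninger and Liao bound the cost of in-context learning over a family of $\alpha$-Hölder tasks by an exponent that is additive in the covering dimensions $d_f$ of the task space and $d_x$ of the input domain. We determine how far this can be improved when the family remains low-dimensional under magnification, with local dimension $d_\ell$. Every family of finite pseudo-dimension has this property. Let $p=d_x/\alpha>2$ and $\beta=\min\{1,(p-2)/(d_\ell-1)\}$. Up to logarithms, the minimax risk from $\Gamma$ pretraining prompts of length $n$ is

$$\frac1n+\min\Big\{n^{-\frac2p},\ (n\Gamma^\beta)^{-\frac2{p+\beta}},\ (n\Gamma)^{-\frac2{p+\beta+(1-\beta)d_f}}\Big\}.$$

For $d_\ell\le p-1$ the task dimension disappears. This collapse occurs for pseudo-dimension at most $(p-1)/2$. When $p>4$, an algebraic example shows that it fails from pseudo-dimension $p/2+1$ on. We also determine the smallest model size at each accuracy and context length. One learned Transformer attains both limits, by assembling each new task from pieces of different training tasks.

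## 1 Introduction

In in-context learning (ICL), a pretrained model predicts a new function from a short list of examples. For a full smoothness class, the best error has the usual dimension-dependent exponent in the context length [2, 3, 4]. Shi, Lai, Cloninger and Liao [1] show that pretraining removes this dependence if the task family has covering numbers $O(r^{-d_f})$. Their Transformer stores a table with one row per anchor task and one column per anchor input. It has $\widetilde O(n^2\epsilon^{-d_f-3p})$ parameters at resolution $\epsilon$, and empirical risk minimization gives the risk bound

$$\widetilde O\Big(n^{-1/3}+(n^2/\Gamma)^{2/(d_f+3p+2)}\Big).$$

Even with the best covering radii, such a table has $\epsilon^{-d_f-p}$ entries. This suggests that a sum of the two dimensions is the natural limit. However, for families such as generalized linear models and fixed ReLU networks, possibly composed with an unknown Hölder feature map, the table is very redundant. Tasks that are far apart globally often agree on small regions. Table 1 shows the gains for the dimensions of the experiment in [1].

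**Table 1.** Resources for risk $\widetilde O(\epsilon^2)$ when $d_x=5$, $\alpha=1$, and both $d_f$ and the pseudo-dimension are at most $2$. Logarithms are omitted. In the last row, the context length is optimal, and the other entries are optimal at that length.

| | Context length | Parameters | Pretraining prompts |
|---|---|---|---|
| [1] | $\epsilon^{-6}$ | $\epsilon^{-29}$ (dense) | $\epsilon^{-31}$ |
| This work | $\epsilon^{-2}$ | $\epsilon^{-6}$ (nonzero) | $\epsilon^{-4}$ |

We study two questions.

- **Q1:** *How much of the anchor table must a model store?*
- **Q2:** *When does the task dimension affect the amount of pretraining needed?*

Both are answered by looking at the graphs of the tasks. At scale $\delta$, input–label space splits into about $\delta^{-p-1}$ boxes. Suppose the graphs through each box show only $(\delta/\epsilon)^{d_\ell}$ shapes at resolution $\epsilon$. Each shape can be stored as a constant number of pointers to shapes in smaller boxes. For small $d_\ell$ the finest scale dominates, and the total is about $\epsilon^{-p-1}$ whatever the number of anchor tasks.

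Our contributions are the following.

1. **Local task dimension.** We formulate a local version of the covering assumption in [1] and derive it from two standard conditions (Proposition 1).
2. **Optimal model size.** Theorem 1 gives matching upper and lower bounds, including the trade-off between parameters and context.
3. **Optimal generalization.** Theorem 2 gives the minimax rate for all $n$ and $\Gamma$. The lower bound applies to every learner.
4. **The threshold for collapse.** Theorem 3 locates, within an additive $3/2$, the pseudo-dimension at which task complexity starts to affect the rate.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses earlier work. Section 5 proves the theorems from lemmas established in Appendices A–C.

**Notation.** Constants in $O$, $\lesssim$ and $\asymp$ may depend on $d,\alpha,d_x,d_f,d_\ell$ and the covering constant $C_0$ below. The notation $\widetilde O$ also hides powers of $\log n$. We write $\sigma(t)=\max\{t,0\}$. Throughout, $n\ge2$ and $\Gamma\ge1$.

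## 2 Problem Setup and Transformer Architecture

### 2.1 In-Context Regression Problem

We use the model of [1]. A *problem* consists of a distribution $\rho_x$ on a compact set $\mathcal M_x\subset[0,1]^d$ and a distribution $\rho_f$ on a family $\mathcal M_f$ of functions on $\mathcal M_x$. Draw $f\sim\rho_f$ and independent inputs $x_1,\dots,x_{n+1}\sim\rho_x$, and put $y_i=f(x_i)$. The prompt is $\mathfrak s=((x_i,y_i)_{i\le n},x_{n+1})$, and a predictor $T$ has risk

$$\mathcal L(T)=\mathbb E\,(T(\mathfrak s)-y_{n+1})^2.$$

A *learner* receives $\Gamma$ independent prompts with their targets and returns a predictor $\widehat T$. It may be randomized. It knows the constants in the assumptions, but not $\mathcal M_f$ or $\rho_f$.

### 2.2 Transformer Architecture

We use the networks of [1, Definition 1] on $n+1$ tokens. They apply an affine embedding with a positional encoding, then blocks of Softmax attention followed by a token-wise one-hidden-layer ReLU network, and then a linear readout. Our networks have $\widetilde O(1)$ blocks, at most two heads per block, and weights of magnitude $n^{O(1)}$. The positional encoding is fixed and has four nonzero rows. The *size* is the number of nonzero weights outside this encoding.

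## 3 Main Results

### 3.1 Assumptions on Global and Local Complexity

Fix an integer $d_x\le d$, an exponent $\alpha\in(0,1]$ with $p=d_x/\alpha>2$, and numbers $1\le d_f\le d_\ell<\infty$. The first assumption is that of [1], normalized.

**Assumption 1 (Global covers).** Every task satisfies $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|_2^\alpha$. For $r\le1$, the set $\mathcal M_x$ has an $r$-cover by at most $C_0r^{-d_x}$ of its points, and $\mathcal M_f$ has an $r$-cover in $L^2(\rho_x)$ by at most $C_0r^{-d_f}$ tasks.

**Assumption 2 (Local covers).** Let $z\in\mathcal M_x$, $t\in\mathbb R$ and $0<r\le\delta$, and put $B=\{x\in\mathcal M_x:\|x-z\|_2^\alpha\le\delta\}$. There is a list of at most $C_0(\delta/r)^{d_\ell}$ tasks such that every task $f$ with $|f(z)-t|\le\delta$ satisfies

$$\int_B(f-h)^2\,d\rho_x\le r^2\rho_x(B)$$

for some $h$ in the list.

Let $\mathcal P$ be the class of problems satisfying both assumptions. The upper bounds hold for every $C_0$. The lower bounds hold once $C_0$ exceeds a constant depending on $d$, $\alpha$ and $d_\ell$.

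The *pseudo-dimension* of a family is the VC dimension of its subgraphs $\{(x,t):f(x)>t\}$.

**Proposition 1 (Sufficient conditions).** *Suppose the tasks are bounded and Hölder as in Assumption 1. For every $\rho_x$, the global and local task covers exist with*

- *$d_f=d_\ell=2k$, if $\mathcal M_f$ has pseudo-dimension at most $k$;*
- *$d_f=k$ and $d_\ell=k+1$, if $\mathcal M_f$ has covering numbers $O(r^{-k})$ in the Hölder norm.*

**Remark 1.** The first case includes bounded-degree polynomials, generalized linear models with a monotone link, and fixed ReLU architectures. The second includes compact manifolds of tasks parametrized in a Lipschitz way in the Hölder norm. These are the standard forms of the examples in [1, Remark 1].

### 3.2 Task Identification and Evaluation via Patchworks

Fix $\epsilon\in[n^{-1/2},1]$ and a shift $\omega\in[0,1)$. The *cubes* of level $j$ are the half-open dyadic subcubes of $[-\omega,2-\omega)^d$ with side $2^{1-j}$. Put

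$$\delta_j=(2^{1-j}\sqrt d)^\alpha,\qquad K(\delta)=\min\{\epsilon^{-d_f},\ \delta^{-1}(\delta/\epsilon)^{d_\ell}\}.$$

Let $J=O(\log n)$ be the first level with $\delta_J\le\epsilon$, so that $\delta_J>\epsilon/2$. A cube $Q$ is *occupied* if it meets $\mathcal M_x$, and we then fix $z_Q\in Q\cap\mathcal M_x$. Level $j$ has $O(\delta_j^{-p})$ occupied cubes.

**Lemma 1 (Nested local anchors).** *Each occupied cube $Q$ of level $j\le J$ has a map $\pi_Q:\mathcal M_f\to\mathcal M_f$ such that:*

1. *The range of $\pi_Q$ has $O(K(\delta_j))$ elements.*
2. *If $Q'$ is an occupied child of $Q$, then $\pi_Q(f)$ determines $\pi_{Q'}(f)$.*
3. *On each occupied cube $Q$ of level $j$, let $\bar f_j$ equal $\pi_Q(f)(z_Q)$ rounded toward zero to a multiple of $\delta_j$. Then*
$$\rho_x(|f-\bar f_j|>3\delta_j)\le\theta_j:=C(J+1)^2\epsilon^2/\delta_j^2.$$

Property 2 lets us store anchors as pointers. A *$j$-library* is a finite set of nodes, each attached to a cube of level at most $j$. A node of level $j$ holds a value in $V_j=\delta_j\mathbb Z\cap[-1,1]$. Any other node holds, for each child of its cube, either a blank or a pointer to a node attached to that child.

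By following pointers, a node $u$ defines a partial function $g_u$ on its cube. For example, the pairs $(Q,\pi_Q(f))$ of level at most $j$ form a $j$-library in which $(Q,\pi_Q(f))$ computes $\bar f_j$ on $Q$. We call these nodes *canonical*. For $S=n^{O(1)}$, there are $n^{O(S)}$ libraries with at most $S$ nodes.

A *patchwork* $g$ is a set of nodes with disjoint cubes, viewed as a partial function. Write $|g|$ for its number of nodes, and set $|y-g(x)|=\infty$ where $g$ is undefined.

Suppose we have a $j$-library for each $j\le J$, with $S=n^{O(1)}$ nodes in total. Put $\lambda=\lceil\log(S+1)\rceil$. The *oracle* has two steps.

- **Identification.** For each $j$, choose a patchwork from the $j$-library minimizing
$$\#\{i\le n:|y_i-g(x_i)|>(9+\omega)\delta_j\}+\lambda|g|.$$
Let $v_j$ be its value at the query, or $0$ if undefined.
- **Evaluation.** Set $w_{-1}=0$. Let $w_j$ be the point of $[w_{j-1}-30\delta_j,\,w_{j-1}+30\delta_j]$ nearest to $v_j$. Output $w_J$.

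**Lemma 2 (Oracle error).** *For every task $f$ and any rule for breaking ties,*

$$\mathbb E\,(w_J-f(x_{n+1}))^2\lesssim\epsilon^2+\sum_{j=0}^J\delta_j^2\min_g\Big\{\rho_x(|f-g|>9\delta_j)+\frac{|g|\log n}{n}\Big\},\tag{1}$$

*where $g$ ranges over patchworks from the $j$-library.*

### 3.3 Optimal Approximation by a Transformer

The relevant range is $n^{-1/2}\le\epsilon\le n^{-1/p}$. By Theorem 2, smaller errors are unattainable and larger ones need essentially no pretraining. Define

$$\delta_*=(n\epsilon^2)^{-1/(p-2)}\in[\epsilon,1],\qquad W(\epsilon,n)=\max_{\epsilon\le\delta\le\delta_*}\delta^{-p}K(\delta).$$

Comparing the two branches of $K$ gives

$$W=\begin{cases}\epsilon^{-(p+1)},&d_\ell\le p+1,\\[2pt] \min\Big\{\epsilon^{-d_f-p\frac{d_\ell-d_f}{d_\ell-1}},\ \epsilon^{-d_\ell}(n\epsilon^2)^{-\frac{d_\ell-p-1}{p-2}}\Big\},&d_\ell>p+1.\end{cases}$$

**Theorem 1 (Optimal model size).** *Let $n^{-1/2}\le\epsilon\le n^{-1/p}$.*

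*(a) There is a set of $\exp(\widetilde O(W))$ Transformers, each of size $\widetilde O(W)$, such that on every problem in $\mathcal P$ one of them has risk $\widetilde O(\epsilon^2)$.*

*(b) There is a constant $c>0$ such that, for any set of at most $2^{cW}$ predictors, some problem in $\mathcal P$ gives all of them risk at least $c\epsilon^2$.*

**A maximum replaces the sum.** If $d_\ell=d_f$ and $n=\epsilon^{-2}$, then $W=\epsilon^{-\max\{d_f,\,p+1\}}$. By (b), this size is optimal up to logarithms for every architecture stored with $\widetilde O(1)$ bits per nonzero weight.

**Context can replace weights only if $d_\ell>p+1$.** In that case most of the memory records how pieces fit together at coarse scales, which a long context can reveal. Otherwise the required size does not change as $n$ grows from $\epsilon^{-2}$ to $\epsilon^{-p}$.

### 3.4 Minimax Generalization Error Across Tasks

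Let $\beta=\min\{1,(p-2)/(d_\ell-1)\}$, with $\beta=1$ if $d_\ell=1$. Put

$$q=p+\beta+(1-\beta)d_f,\qquad\epsilon_*=\min\big\{n^{-1/p},\ (n\Gamma^\beta)^{-1/(p+\beta)},\ (n\Gamma)^{-1/q}\big\}.$$

**Theorem 2 (Minimax rate).** *Let $\epsilon=\max\{\epsilon_*,n^{-1/2}\}$. Then*

$$\epsilon^2\lesssim\inf_{\text{learners}}\ \sup_{\mathcal P}\ \mathbb E\mathcal L(\widehat T)\le\widetilde O(\epsilon^2).$$

*The lower bound holds even if $\rho_x$ is known. The upper bound is attained without knowledge of $\rho_x$ or $\mathcal M_x$, by a learner that returns a Transformer of size $\widetilde O(W(\epsilon,n))$.*

**Every finite local dimension helps.** The exponent $q$ is below $d_f+p$ by exactly $\beta(d_f-1)$. The saving tends to zero as $d_\ell\to\infty$, so some condition beyond Assumption 1 is needed for it.

**Pretraining helps before the task space is covered.** The gain begins at $\Gamma\approx n^{1/p}$, for all $d_f$ and $d_\ell$. The middle term of $\epsilon_*$ applies while $\Gamma$ is below the covering bound $\epsilon^{-d_f}$, when no training task need be $\epsilon$-close to the test task.

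The collapse can be stated without local covers. Let $\mathcal P_k$ be the class of problems with pseudo-dimension at most $k$ that satisfy the boundedness, Hölder and input-cover conditions of Assumption 1.

**Theorem 3 (Collapse and its threshold).**

*(a) For every integer $1\le k\le(p-1)/2$, the minimax risk over $\mathcal P_k$ is, up to powers of $\log n$,*

$$n^{-1}+\min\{n^{-2/p},\ (n\Gamma)^{-2/(p+1)}\}.\tag{2}$$

*(b) If $p>4$ and $k\ge p/2+1$, the minimax risk over $\mathcal P_k$ exceeds (2) by a positive power of $n$ along a sequence of pairs $(n,\Gamma)$.*

## 4 Related Work and Discussion

The closest work is [1], which supplies the model, the global covers, and the division into identification and evaluation. It proves upper bounds only. Its networks have three dense blocks and approximate uniformly over tasks. Ours are sparse and deeper, use Assumption 2, and control the population risk. Our constants may grow exponentially in $d$.

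**Approximation and generalization perspectives.** Minimax results for ICL over smoothness classes [2, 3, 4] concern the single-task rate. Yu [5] studies noisy functions that are jointly Hölder in a hidden and an observed covariate. She obtains optimal rates, in which the two dimensions add, for a range of sample sizes. Halconruy, Bobbia and Lejamtel [6] analyze source-to-target transfer on the cells of a partition. We know of no earlier minimax rate for an unknown family under Assumption 2 or a pseudo-dimension bound.

**Compression perspectives.** Sparse tensor products replace a sum of dimensions by a maximum, given coordinates and mixed smoothness [7]. Lemma 1 has a similar effect without coordinates. Its nesting is a nonlinear analogue of the nested bases in butterfly algorithms [8], and libraries are a form of decision diagram [9]. Low-dimensional patch models are familiar in imaging [10]. Bounded VC dimension and pseudo-dimension also compress discrete matrices, through spanning trees with few crossings [11].

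**Algorithmic perspectives.** Penalized selection of a dyadic partition by dynamic programming follows Donoho [12]. The evaluation step is in the spirit of chaining and Lepski's method. The lower bounds apply the standard Assouad and Fano arguments to our hard families. Random subsets of sets with small intersections are a known source of many VC classes [13], and we use this device in Theorem 3(b).

## 5 Proof of Main Results

### 5.1 Transformer Construction and Proof of Theorem 1

#### 5.1.1 Construction Lemmas

Let $\eta=n^{-A}$ for a large integer constant $A$, and draw $\omega$ uniformly from $\eta\mathbb Z\cap[0,1)$. Call a prompt *regular* if

- no input coordinate is within $\eta$ of a face coordinate of a level-$J$ cube, and
- no context label is within $\eta$ of a number $v\pm(9+\omega)\delta_j$ with $v\in V_j$ and $j\le J$.

There are $n^{O(1)}$ such comparisons, with exponent independent of $A$. Each threshold moves with $\omega$ at speed at least $\epsilon/2$, so each comparison fails with probability $O(\eta/\epsilon)$. For large $A$, any fixed prompt is therefore regular with probability at least $1-1/n$.

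**Lemma 3 (Transformer realization).** *For every $\omega$ and all libraries with $1\le S\le n^{O(1)}$ nodes in total, some $[-1,1]$-valued Transformer of size $\widetilde O(S)$ is within $1/n$ of the oracle on all regular prompts.*

Regularity does not depend on the libraries. Replacing the oracle by this Transformer thus adds $O(1/n)$ to the risk averaged over $\omega$.

**Lemma 4 (Hard families).** *Suppose*

$$\epsilon\le\delta\le1,\qquad\delta^{-1}(\delta/\epsilon)^{d_\ell}\le\epsilon^{-d_f}.\tag{3}$$

*Let $\mu=c_0\epsilon^2/\delta^2$ with $0<c_0\le1/2$. There are $N\asymp K(\delta)$ offsets $b_l$, an amplitude $a\in[\delta/4,\delta]$, and an input distribution with $m\asymp\delta^{-p}$ "rare" points of mass $\mu/m$ each, with the following property. For every $\xi\in\{0,1\}^{N\times m}$, the tasks*

$$f_l(z)=b_l+a\xi_{lz}\ \text{ at rare points},\qquad f_l(z)=b_l\ \text{ elsewhere},$$

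*with $l$ uniform, form a problem in $\mathcal P$. The numbers $N$ and $m$ do not depend on $c_0$. If $\delta=\epsilon$, the tasks are pointwise ordered.*

#### 5.1.2 Proof of Theorem 1

**Step 1: Upper bound.** Let $j_0\le J$ be the first level with $\delta_{j_0}\le\delta_*$. In the $j$-library, put every value of $V_j$ on every occupied cube of level $j$. If $j\ge j_0$, add the canonical nodes of levels $j_0,\dots,j$. This library has

$$O\Big(\epsilon^{-p-1}+\sum_{j_0\le i\le j}\delta_i^{-p}K(\delta_i)\Big)=\widetilde O(W)$$

nodes. For every task, $\bar f_j$ is a patchwork with $O(\delta_{\min\{j,j_0\}}^{-p})$ nodes. Since $p>2$,

$$\delta_j^2\,\delta_{\min\{j,j_0\}}^{-p}\le\delta_{j_0}^{2-p}\lesssim n\epsilon^2.$$

Lemmas 1 and 2 give oracle risk $\widetilde O(\epsilon^2)$. Apply Lemma 3 and take the best $\omega$. The network is determined by $\omega$ and the libraries, which leaves $\exp(\widetilde O(W))$ possibilities.

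**Step 2: Lower bound.** The function $\delta^{-p}K(\delta)$ decreases once $K$ reaches $\epsilon^{-d_f}$. Hence $W$ is attained at some $\delta\le\delta_*$ satisfying (3). Apply Lemma 4 at this scale. Then $Nm\asymp W$. Since $n\epsilon^2\le\delta^{2-p}$, a small constant $c_0$ ensures $n\mu\le m/4$.

Take at most $2^{Nm/4}$ predictors. Let $\xi$ be uniform and let $U(\xi)$ be the index of the best predictor for $\xi$. For $0\le s<m$, let $e_s$ be the average of the entropy, in bits,

$$H\big(\xi_{lz}\mid U,(\xi_{lz'})_{z'\in Z}\big)$$

over rows $l$, sets $Z$ of $s$ rare points, and rare points $z\notin Z$. The sequence $e_s\le1$ is nonincreasing. The chain rule and subadditivity give

$$\sum_{s<m}e_s=\frac1N\sum_lH(\xi_{l\cdot}\mid U)\ge\frac{Nm-H(U)}N\ge\frac{3m}4.$$

It follows that $e_s\ge1/2$ for $s\le m/2$.

With probability at least $1/2$, the context contains at most $m/2$ rare points. The query is then an unseen rare point with probability at least $\mu/2$. Given this event and the number of rare points seen, $(l,Z,z)$ is uniform. By Fano's inequality, any guess of $\xi_{lz}$ from $U$, $l$ and the prompt fails with probability at least $1/10$. Rounding the prediction gives such a guess, and a failure implies squared error at least $a^2/4$. The best predictor therefore has average risk at least $\mu a^2/160\gtrsim\epsilon^2$. ∎

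### 5.2 Statistical Tools and Proof of Theorem 2

#### 5.2.1 Statistical Lemma

**Lemma 5 (Penalized selection).** *For $g$ in a finite set, let $\widehat F(g)$ be a sum of independent $[0,1]$-valued variables, and let $F(g)=\mathbb E\widehat F(g)$. Then*

$$\mathbb P\big(F(g)>2\widehat F(g)+2t\big)\le e^{-t}.$$

*If $\sum_ge^{-c(g)}\le1$ and $\hat g$ minimizes $\widehat F+c$, then $\mathbb EF(\hat g)\le2\min_g\{F(g)+c(g)\}$.*

#### 5.2.2 Proof of Theorem 2

**Step 1: The budget at each scale.** We claim that, for $\delta\ge\epsilon/2$,

$$\delta^{2-p}\min\{\Gamma,K(\delta)\}\lesssim n\Gamma\epsilon^2.\tag{4}$$

If $\epsilon\ge n^{-1/p}$, bound the minimum by $\Gamma$. Otherwise use $\min\{s,t\}\le s^{1-\beta}t^\beta$ and $\beta(d_\ell-1)\le p-2$. The left side is at most

$$\min\{\Gamma,\epsilon^{-d_f}\}^{1-\beta}\,\delta^{2-p+\beta(d_\ell-1)}\epsilon^{-\beta d_\ell}\lesssim\min\{\Gamma,\epsilon^{-d_f}\}^{1-\beta}\epsilon^{2-p-\beta}.$$

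Since $\epsilon\ge\epsilon_*$, either $\epsilon^{-p-\beta}\le n\Gamma^\beta$ or $\epsilon^{-q}\le n\Gamma$. Each implies (4).

Put $S_j=C\sum_{i\le j}\delta_i^{-p}\min\{\Gamma,K(\delta_i)\}$ for a large constant $C$. Then $\delta_j^{-p}\lesssim S_j\le n^{O(1)}$, and (4) gives

$$\delta_j^2S_j/(n\Gamma)=\widetilde O(\epsilon^2).\tag{5}$$

**Step 2: Pretraining.** Draw $\omega$. For each $j$, choose a $j$-library with at most $S_j$ nodes, together with level-$0$ nodes $u_1,\dots,u_\Gamma$, to minimize

$$\#\{(\gamma,i):|y_i^\gamma-g_{u_\gamma}(x_i^\gamma)|>3\delta_j\}.$$

Then add every value of $V_j$ on each level-$j$ cube that contains a training input. Return the Transformer of Lemma 3.

To analyze the fit, condition on $\omega$ and the training tasks $f^\gamma$. There are $n^{O(S_j+\Gamma)}$ candidates. The canonical nodes $(Q,\pi_Q(f^\gamma))$ form one of them, and its expected error fraction is at most $\theta_j$. Let $E_\gamma=\{x\in\mathcal M_x:|g_{u_\gamma}(x)-\bar f_j^\gamma(x)|>6\delta_j\}$. Lemma 5, Lemma 1 and the triangle inequality give

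$$\mathbb E\,\frac1\Gamma\sum_\gamma\rho_x(E_\gamma)\le3\theta_j+\widetilde O\Big(\frac{S_j}{n\Gamma}+\frac1n\Big).\tag{6}$$

**Step 3: A new task is a patchwork with few pieces.** Let $f$ be the test task. Call an occupied cube $Q$ *shared* if $\pi_Q(f)=\pi_Q(f^\gamma)$ for some $\gamma$. Occupied children of shared cubes are shared. For the analysis only, build a patchwork $g$ as follows.

- On each maximal shared cube of level at most $j$, choose a matching $\gamma$ uniformly at random. Use the node reached from $u_\gamma$ by following pointers to that cube, unless a blank intervenes.
- On each unshared occupied cube of level $j$, use the value of $\bar f_j$, if the cube contains a training input.

Write $P_{Q,h}=\rho_f\{\pi_Q=h\}$. An occupied cube $Q$ is unshared with probability

$$\sum_hP_{Q,h}(1-P_{Q,h})^\Gamma\le\min\{1,\ |\operatorname{range}\pi_Q|/\Gamma\}.$$

Each cube of $g$ is the root or a child of an unshared cube. Therefore

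$$\mathbb E|g|\lesssim1+S_j/\Gamma.\tag{7}$$

**Step 4: No training task is overused.** Let $N_{Q,h}$ count the training tasks with $\pi_Q(f^\gamma)=h$. There are $n^{O(1)}$ pairs $(Q,h)$. By Lemma 5, with probability at least $1-1/n$, all of them satisfy $\Gamma P_{Q,h}\le2N_{Q,h}+O(\log n)$.

Condition on training data with this property. The probability that $\gamma$ is chosen at a given point $x$ is at most

$$\sum_{Q\ni x}\frac{P_{Q,\pi_Q(f^\gamma)}}{N_{Q,\pi_Q(f^\gamma)}}=\widetilde O(1/\Gamma),\tag{8}$$

because the sum has at most $J+1$ terms and each denominator is at least $1$.

Where $\gamma$ is chosen, $\bar f_j=\bar f_j^\gamma$. Hence $|f(x)-g(x)|>9\delta_j$ requires one of three events:

- $|f(x)-\bar f_j(x)|>3\delta_j$;
- $x\in E_\gamma$ for the index $\gamma$ chosen at $x$;
- the level-$j$ cube of $x$ contains no training input.

The first has mass at most $\theta_j$. The second is controlled by (6) and (8). The third has expected mass at most $\sum_Q\rho_x(Q)(1-\rho_x(Q))^{n\Gamma}\lesssim\delta_j^{-p}/(n\Gamma)$. With (7), the minimum in (1) has expectation

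$$\widetilde O\big(\theta_j+S_j/(n\Gamma)+1/n\big).$$

Multiplying by $\delta_j^2$, summing, and using (5) proves the upper bound.

**Step 5: Lower bound.** First take two inputs at distance $1$, one of them of mass $1/(2n)$. Let the tasks be $0$ and the indicator of that point, with equal probabilities. With probability at least $1/(4n)$, the query is that point and the context misses it. Every learner thus has risk at least $1/(16n)$.

It remains to treat $\epsilon=\epsilon_*$. We find $\delta$ satisfying (3) and

$$n\Gamma\epsilon^2\le\delta^{2-p}\min\{\Gamma,K(\delta)\}.\tag{9}$$

If $\beta=1$ or $\Gamma\le1/\epsilon$, take $\delta=\epsilon$. Then (9) follows from $n\le\epsilon^{-p}$ and $n\Gamma\le\epsilon^{-p-1}$. Otherwise put

$$\kappa=\min\{\Gamma,\epsilon^{-d_f}\},\qquad\delta=\epsilon(\kappa\epsilon)^{1/(d_\ell-1)}.$$

Then $\delta^{-1}(\delta/\epsilon)^{d_\ell}=\kappa$, and (3) holds because $\epsilon^{-1}\le\kappa\le\epsilon^{-d_f}\le\epsilon^{-d_\ell}$. The right side of (9) equals $\epsilon^{2-p-\beta}\kappa^{1-\beta}$. This is at least $n\Gamma\epsilon^2$ by the definition of $\epsilon_*$.

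Apply Lemma 4 with uniform $\xi$, and reveal all task indices to the learner. Suppose the test task has index $l$ and the query is a rare point $z$. By (9), for a small constant $c_0$, the bit $\xi_{lz}$ occurs in the context or the training data with probability at most

$$\frac{n\mu}m+\frac{(n+1)\Gamma\mu}{Nm}\le\frac12.$$

If it does not occur, it is a fair bit given all observations. The average risk is therefore at least $\mu a^2/8\gtrsim\epsilon^2$.

**Step 6: Size.** The added values and the levels with $\delta_i\le\delta_*$ contribute $\widetilde O(W)$ nodes. Consider a level with $\delta_i>\delta_*$. If $\epsilon=n^{-1/2}$, then $\delta_*=1$ and the level contributes $O(K(1))=O(W)$ to $S_j$. If $\epsilon=\epsilon_*$, it contributes $O(\Gamma\delta_*^{-p})$. In this case (9) gives $\delta\le\delta_*$ and

$$W\ge\delta^{-p}K(\delta)\ge\Gamma\delta_*^{2-p}\delta^{-2}\ge\Gamma\delta_*^{-p}.\qquad∎$$

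### 5.3 Proof of Theorem 3

**(a)** Proposition 1 gives $d_\ell=2k\le p-1$, so $\beta=1$ and Theorem 2 gives the upper bound. For $\beta=1$, both families in Step 5 are pointwise ordered. They have pseudo-dimension at most $1$, which gives the lower bound.

**(b)** Let $s$ be a large prime and $M=\lceil s^{2/d_x}\rceil$. Identify $\mathbb F_s^2$ with $s^2$ points of a $d_x$-dimensional grid of spacing $1/M$ in the unit cube, and let $\rho_x$ be uniform on them. Put $a=M^{-\alpha}\asymp s^{-2/p}$.

For each of the $s^k$ polynomials over $\mathbb F_s$ of degree less than $k$, independently choose a uniformly random subset of its graph. The corresponding task is $a$ times the indicator of that subset. These tasks are bounded and Hölder, and we draw the polynomial uniformly.

Distinct graphs share at most $k-1$ points. Shattering $k+1$ points would require two different tasks whose supports share $k$ points. So the pseudo-dimension is at most $k$.

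Take $n=\lfloor s^2/8\rfloor$ and $\Gamma=s^k$, and reveal the polynomials. The query lies on the test graph with probability $1/s$. Its membership bit has then been observed with probability at most $(2n+1)/s^2\le1/2$. The minimax risk is therefore at least

$$a^2/(8s)\asymp s^{-1-4/p}.$$

In contrast, (2) is $O(s^{-2}+s^{-2(k+2)/(p+1)})$. Since $2(k+2)\ge p+6$ and $p>4$, both exponents exceed $1+4/p$. ∎

## 6 Conclusion

Under a local covering condition, we determined the model size and the pretraining rate for cross-task ICL up to logarithms. Both improve polynomially on the sum exponent $d_f+p$ whenever $d_f>1$. For small local dimension both exponents equal $d_x/\alpha+1$, where the extra $1$ comes from the label axis.

Our learner uses exhaustive search over libraries and all labels in each prompt. We do not know whether efficient training attains the same rate. For $\beta<1$ the hard instances have nonuniform inputs, and the rate for uniform inputs may be better. The exact rate over $\mathcal P_k$ for $k>(p-1)/2$ also remains open.

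## Appendix A. Proofs for the Oracle Approximation Scheme

**Proof of Proposition 1.** Haussler [14, Corollary 3] proves the following. In a $[0,1]$-valued class of pseudo-dimension at most $k$, a subset that is $\tau$-separated in $L^1$ of any probability measure, with $\tau\le1$, has at most $e(k+1)(2e/\tau)^k$ elements.

On $B$, the tasks in Assumption 2 take values in $[t-2\delta,t+2\delta]$. Rescale this interval to $[0,1]$, where squared $L^2$ distance is at most $L^1$ distance. A maximal $(r/4\delta)^2$-separated set for $\rho_x(\cdot\mid B)$ is then a local cover of size $O((\delta/r)^{2k})$. If $\rho_x(B)=0$ there is nothing to prove. The global cover is obtained in the same way.

In the second case the global cover is immediate. For the local cover, classify tasks by a Hölder-norm ball of radius $r/(4\delta)$ and by an interval of length $r/2$ containing $f(z)$. There are $O((\delta/r)^{k+1})$ classes. Two tasks in one class differ on $B$ by at most $r/2+\delta\cdot r/(2\delta)=r$. ∎

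**Proof of Lemma 1.** At the root, map each task to a nearest element of a global $\epsilon$-cover.

For an occupied cube $Q$ of level $j\ge1$, let $B_Q\supset Q\cap\mathcal M_x$ be the ball in Assumption 2 with $z=z_Q$ and $\delta=\delta_j$. Apply that assumption with $r=\epsilon/2$ at $O(1/\delta_j)$ values of $t$ covering $[-1,1]$. This gives a list of $O(\delta_j^{-1}(\delta_j/\epsilon)^{d_\ell})$ tasks covering all of $\mathcal M_f$ on $B_Q$. Let $\pi_Q(f)$ be the first task $h$ in this list with

$$\int_{B_Q}\big(h-\pi_{\mathrm{parent}(Q)}(f)\big)^2d\rho_x\le\epsilon^2\rho_x(B_Q).$$

Property 2 holds by construction. The range is no larger than the list or the range at the root, which gives property 1.

Let $f_j$ equal $\pi_Q(f)$ on each occupied cube $Q$ of level $j$. The balls of one level have bounded overlap, so

$$\|f_j-f_{j-1}\|_{L^2(\rho_x)}^2\le\epsilon^2\sum_Q\rho_x(B_Q)\lesssim\epsilon^2.$$

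Hence $\|f-f_j\|_{L^2(\rho_x)}\lesssim(J+1)\epsilon$. Hölder continuity and rounding give $|f_j-\bar f_j|\le2\delta_j$. Chebyshev's inequality gives property 3. ∎

**Proof of Lemma 2.** The penalty $c(g)=\lambda|g|+1$ satisfies $\sum_ge^{-c(g)}\le e^{-1}(1+e^{-\lambda})^S\le1$. With $y=f(x_{n+1})$, Lemma 5 gives

$$\mathbb P(|v_j-y|>10\delta_j)\le2\min_g\Big\{\rho_x(|f-g|>9\delta_j)+\frac{\lambda|g|+1}n\Big\}.$$

Say that level $j$ fails if $|v_j-y|>10\delta_j$. Since $\delta_{i-1}\le2\delta_i$ and $\delta_0\ge1$, induction shows that $w_i=v_i$ before the first failure. If no level fails, $|w_J-y|\le10\epsilon$. If the first failure is at $j$, then

$$|w_J-y|\le|w_{j-1}-y|+30\sum_{i\ge j}\delta_i\lesssim\delta_j.$$

Thus $(w_J-y)^2\lesssim\epsilon^2+\sum_j\delta_j^2\mathbf 1\{j\text{ fails}\}$. Take expectations and use $\sum_j\delta_j^2/n\lesssim\epsilon^2$. ∎

## Appendix B. Proof of the Transformer Construction Lemma

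We first describe a token-wise ReLU network with one exact summation over the context.

**Step 1: Node features.** For $|t|\ge\eta$, we have $\sigma(t/\eta)-\sigma(t/\eta-1)=\mathbf 1\{t>0\}$. A conjunction of bits takes one ReLU. For a level-$j$ node $u$ of the $j$-library, $O(d)$ units therefore compute, on regular prompts,

- the indicator of $|y_i-g_u(x_i)|\le(9+\omega)\delta_j$ at each context token, and
- the value $v_u=g_u(x_{n+1})$ at the query token, read as $0$ if undefined.

For any other node, each quantity is the sum of the corresponding quantities over its pointers. Summing the indicators over the context gives an integer $H_u$.

**Step 2: Identification.** The oracle maximizes $\sum_{u\in g}(H_u-\lambda)$. Consider the $O(SJ)$ cubes that contain the cube of some node. Working upward in each library, compute for each such $Q$ the score and query value of a best patchwork inside $Q$. The candidates are the pairs $(H_u-\lambda,v_u)$ with $u$ attached to $Q$, and the sum of the best pairs of the children. An empty sum is $(0,0)$.

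For two pairs $(s,v)$ and $(s',v')$ with integer scores and values in $[-1,1]$, put $b=\sigma(s-s')-\sigma(s-s'-1)\in\{0,1\}$. The better pair is

$$\big(s'+\sigma(s-s'),\ \ \sigma(v+2b-1)+\sigma(v'-2b+1)-1\big).$$

Tournaments of these comparisons compute all $v_j$ with $O(SJ)$ units and depth $O(J\log(S+1))$.

**Step 3: Evaluation.** The projection of $v$ onto $[w-\tau,w+\tau]$ is $w-\tau+\sigma(v-w+\tau)-\sigma(v-w-\tau)$. This computes $w_J$ and a final clipping to $[-1,1]$. Carrying values between layers through $t=\sigma(t)-\sigma(-t)$ multiplies the size by at most a constant times the depth.

**Step 4: Attention.** Use one block per ReLU layer. The four positional rows at token $i$ are $1$, $\mathbf 1\{i\le n\}$, and the sine and cosine of $\phi_i=2\pi i/(n+1)$. These rows are carried through all layers.

In each block, a head with scores $M\cos(\phi_i-\phi_{i'})$ and identity value matrix approximately copies each token. For the summation, a second head has scores $M\mathbf 1\{i\le n\}$, where $i$ is the source token, and values scaled by $n$.

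As long as the positional rows have error at most $cn^{-2}$, the intended sources lead by a score gap $\gtrsim M/n^2$. Take the summation head to differ from exact averaging by this leakage plus $O(M)$ times the error in the positional rows, as the Lipschitz property of Softmax allows. All activations, and the products of the remaining Lipschitz constants, are at most $\exp(\widetilde O(1))$. By induction over the blocks, $M=n^2(C\log n)^C$ with a large constant $C$ keeps every error below $cn^{-2}$. Attention adds $\widetilde O(S)$ nonzero weights per block, and the readout selects the query token. ∎

## Appendix C. Proofs of the Statistical Lemmas

**Proof of Lemma 4.** Put $M=2\lceil\delta^{-1/\alpha}\rceil$ and $a=M^{-\alpha}$. Let $\mathcal M_x=\{1/M,\dots,1\}^{d_x}\times\{0\}^{d-d_x}$, which satisfies the input cover bound. Color it as a checkerboard. The $m=M^{d_x}/2$ points of one color are rare, and the others share mass $1-\mu$ equally.

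Use each offset $0,\delta,\dots,(\lfloor1/\delta\rfloor-1)\delta$ for $\lfloor(\delta/\epsilon)^{d_\ell}\rfloor$ tasks. The tasks take values in $[0,1]$ and oscillate by at most $a$, so they are Hölder. If $\delta=\epsilon$, each offset is used once, and $a\le\delta$ makes the tasks pointwise ordered.

*Global cover.* Each task is within $a\sqrt\mu\le\epsilon$ of its offset in $L^2(\rho_x)$. For $r\ge4\epsilon$, grouping offsets into intervals of length $r/2$ gives a cover of size $O(1/r)$. For smaller $r$, use all $N\le\epsilon^{-d_f}\lesssim r^{-d_f}$ tasks.

*Local cover.* Consider Assumption 2 at scale $\delta'$. If $B$ is a single point, grouping the values there gives a cover of size $O(\delta'/r)$.

Otherwise $\delta'\ge a\ge\delta/4$. Every rare point of $B$ then has a non-rare grid neighbor in $B$: take a step toward the center, or any step if the point is the center. So rare points have conditional mass at most $4d\mu$ in $B$. Each task is thus within $2\sqrt d\,\epsilon$ of its offset in $L^2(\rho_x(\cdot\mid B))$.

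The relevant offsets lie in an interval of length $3\delta'$. For $r\ge8\sqrt d\,\epsilon$, grouping them gives a cover of size $O(\delta'/r)$. For smaller $r$, use all relevant tasks. Their number is

$$O\big((\delta'/\delta)(\delta/\epsilon)^{d_\ell}\big)\lesssim(\delta'/\epsilon)^{d_\ell}\lesssim(\delta'/r)^{d_\ell}.\qquad∎$$

**Proof of Lemma 5.** This is the standard exponential-moment argument. Since $e^{-x}\le1-x/2$ on $[0,1]$, independence gives $\mathbb E\exp(F(g)/2-\widehat F(g))\le1$. Markov's inequality proves the first claim. Summing with weights $e^{-c(g)}$ and applying Jensen's inequality gives, for every $g$,

$$\tfrac12\mathbb EF(\hat g)\le\mathbb E[\widehat F(\hat g)+c(\hat g)]\le F(g)+c(g).\qquad∎$$
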